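# The Best Fraction of the Trust Region Reduction Attainable with Products and Unshifted Solves on Wishart Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Schnabel, and Shultz found that minimizing over the plane of the gradient and Newton directions recovers most of the optimal reduction on random trust region problems with up to 100 variables. We show that this behavior does not persist as the dimension $n$ grows. On their positive definite test distribution, where they report an average fraction of 0.96, the fraction tends to a limit below 0.32. We then determine how much further work can help when the Hessian is a square Wishart matrix independent of the gradient. We allow any adaptive, randomized method that accesses the Hessian only through $p$ products and $q$ unshifted linear solves. If $p,q\to\infty$ and $pq^2/n\to\zeta\in(0,\infty)$, the best expected fraction at the least favorable radius tends to $(\tanh 2\sqrt\zeta)^{2/3}$. Minimization over an extended Krylov subspace guarantees this fraction, in probability, for all radii at once. With one product and one solve, at radii of order $\sqrt n$, the two-dimensional step is asymptotically optimal among steps whose model value these operations determine, and its fraction is of order $n^{-1/3}$.

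## 1. Introduction.

Our subject is the approximate solution of the trust region problem

$$\text{minimize } \{g^Td+\tfrac12 d^TBd:\ \|d\|\le\Delta\}, \tag{1.1}$$

where $g\in R^n$, $\Delta>0$, and $B\in R^{n\times n}$ is a random positive definite matrix. We ask what fraction of the optimal reduction can be obtained by factoring $B$ once and then using only products with $B$ and $B^{-1}$. For Wishart matrices we answer this question asymptotically, with exact constants.

Methods of this kind begin with the dogleg steps of Powell [1970] and Dennis and Mei [1979]. Their attraction is that they avoid the repeated factorizations of $B+\alpha I$ used by nearly exact methods such as that of Moré and Sorensen [1983]. Shultz, Schnabel, and Byrd [1985] replace the dogleg path by the whole plane spanned by $g$ and $B^{-1}g$. Byrd, Schnabel, and Shultz [1986] show by example that this step can give an arbitrarily small fraction of the optimal reduction. Their main finding, however, is that it does very well on randomly generated problems, which suggests that a good average-case guarantee might hold.

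More recently, Al Daas and Gould [2025] have used a single factorization to build an extended Krylov subspace, spanned by positive and negative powers of $B$ applied to $g$. These subspaces are due to Druskin and Knizhnerman [1998]. Their convergence analysis (see Knizhnerman and Simoncini [2010]) leads to iteration bounds of order $\kappa^{1/4}$, where $\kappa$ is the condition number of $B$.

The closest lower bounds known to us allow products but not solves. Carmon and Duchi [2018] give worst-case bounds for deterministic methods for (1.1). Braverman, Hazan, Simchowitz, and Woodworth [2020] and Dereziński, Epperly, and Meyer [2026] treat randomized methods for linear systems. The first of these two papers uses the fact that the unobserved part of a Wishart matrix remains Wishart after adaptive products, and we borrow that idea. On the algorithmic side, Deift and Trogdon [2021] give a sharp analysis of conjugate gradients on well-conditioned Wishart matrices.

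Our aim is to find the exact average-case value of products and solves used together. Let $B=J^TJ/n$, where $J$ is an $(n+k)\times n$ standard Gaussian matrix. If $p,q\to\infty$ and $pq(q+k)/n\to\zeta\in(0,\infty)$, the best fraction that $p$ products and $q$ solves can guarantee over all radii tends to

$$(\tanh 2\sqrt\zeta\,)^{2/3}. \tag{1.2}$$

For square $J$, therefore, order $n^{1/3}$ products and solves are necessary and sufficient for any fixed fraction in $(0,1)$. In that case $\kappa$ is of order $n^2$ (Edelman [1988]), so the condition number analysis gives only $n^{1/2}$. The difference arises because the $j$th solve is worth about $j$ times as much as the first.

Section 2 revisits the test distribution of Byrd, Schnabel, and Shultz and proves a nonasymptotic bound for all methods in our class. Section 3 represents the extended Krylov step by a continued fraction with independent coefficients. Section 4 proves (1.2), treats fixed $p$ and $q$, and examines two steps outside the class. Section 5 discusses the consequences.

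## 2. Theoretical Bound for Methods That Use Products and Solves.

We begin with notation. The norm is Euclidean, $[u_1,\dots,u_m]$ is the span of $u_1,\dots,u_m$, and arithmetic is exact. Since $g$ and $\Delta$ can be scaled together, we take $\|g\|=1$. The symbols $o_P$ and $O_P$ denote order in probability as $n\to\infty$.

Let $pred(d)=-g^Td-\frac12d^TBd$. For a subspace $Y$, let $pred_Y(\Delta)$ be the maximum of $pred(d)$ over $d\in Y$ with $\|d\|\le\Delta$. If the columns of $Q$ are an orthonormal basis of $Y$, let

$$H_Y=Q(Q^TBQ)^{-1}Q^T,\qquad F_Y(\alpha)=g^TQ(Q^TBQ+\alpha I)^{-1}Q^Tg .$$

The function $F_Y$ is convex and nonincreasing in $\alpha$, and nondecreasing in $Y$. For $Y=R^n$ we write $pred_*$ and $F$.

The following is the standard characterization of the solution of (1.1), applied in $Y$ and written in dual form. See Moré and Sorensen [1983].

**Theorem 1.** If $B$ is positive definite, then

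$$pred_Y(\Delta)=\tfrac12\inf_{\alpha>0}\{F_Y(\alpha)+\alpha\Delta^2\}. \tag{2.1}$$

For $Y=R^n$, any $\alpha>0$ with $\|(B+\alpha I)^{-1}g\|=\Delta$ attains the infimum.

Our first example is test set 1 of Byrd, Schnabel, and Shultz [1986]. They report an average fraction of 0.96 for $20\le n\le100$.

**Example 1 (uniformly distributed eigenvalues)**

Let the eigenvalues of $B$ be independent and uniform on $(0,2)$. Before normalization, let the components of $g$ in the eigenvector basis be independent and uniform on $(-1,1)$. Fix $\alpha\in(0,0.01)$ and put $\Delta=\|(B+\alpha I)^{-1}g\|$.

By the law of large numbers, the spectral measure $\mu_n=\sum_i g_i^2\delta_{\lambda_i}$ almost surely converges weakly to the uniform law on $(0,2)$. Hence

$$g^TBg\to1,\qquad \Delta^2\to\frac1{\alpha(2+\alpha)}>1,\qquad 2\,pred_*\to\tfrac12\ln(1+2/\alpha)+\frac1{2+\alpha}.$$

Also $\|B^{-1}g\|\to\infty$, because $\lambda^{-2}$ is not integrable at zero. Let $u=B^{-1}g/\|B^{-1}g\|$, so that $\|Bu\|\to0$. For every $\epsilon>0$,

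$$0\le g^Tu\le\mu_n([0,\epsilon])^{1/2}+\frac1{\epsilon\|B^{-1}g\|},$$

and so $g^Tu\to0$. The basis $g,u$ is thus asymptotically orthonormal, and the model in this basis tends to $\xi_1+\frac12\xi_1^2$. It follows that almost surely

$$\frac{pred_{[g,B^{-1}g]}}{pred_*}\to\Big(\tfrac12\ln(1+2/\alpha)+\frac1{2+\alpha}\Big)^{-1}<0.32 .$$

The best gradient step has the same limit, so the Newton direction eventually contributes nothing. The expected number of eigenvalues below $\alpha$ is $n\alpha/2$, which was at most $\frac12$ in the reported tests.

To see whether a better method could avoid such a loss, we turn to a distribution on which all methods can be analyzed.

**The Random Problem.**

Let $W(N,\nu)$ denote the law of $G^TG/n$, where $G$ is $\nu\times N$ with independent standard normal entries. This law is orthogonally invariant, so it is defined on any $N$-dimensional subspace. From now on $B\sim W(n,n+k)$ with $k\ge0$, and $g$ is a unit vector independent of $B$.

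**The Class of Methods.**

A *$(p,q)$-method* is given $g$, $\Delta$, and the law of $B$. It makes at most $p$ requests $v\mapsto Bv$ and at most $q$ requests $v\mapsto B^{-1}v$. The type and vector of each request may be arbitrary measurable functions of the earlier answers and of an independent random seed. Each request reveals a pair $(y,By)$. The method returns a step $d$ with $\|d\|\le\Delta$ in the span $Y$ of these vectors $y$.

The condition $d\in Y$ ensures that $pred(d)$ is known. An algorithm that returns an arbitrary feasible vector becomes a $(p+1,q)$-method if it also requests $Bd$. The dogleg, double dogleg, and two-dimensional steps are $(1,1)$-methods. We assume throughout that $p+q\le n-3$.

We first describe the effect of a single request. We use the following standard fact (Muirhead [1982], Theorem 3.2.10). Partition $S\sim W(N,\nu)$, $\nu\ge N$, with diagonal blocks of orders $N_1$ and $N_2$. Then:

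- $S_{22}\sim W(N_2,\nu)$;
- given $S_{22}$, the columns of $S_{21}$ are independent centered normal vectors with covariance $S_{22}/n$;
- $S_{11}-S_{12}S_{22}^{-1}S_{21}\sim W(N_1,\nu-N_2)$, independently of $(S_{21},S_{22})$.

**Lemma 1.** Let $S\sim W(N,\nu)$ with $N\ge2$ and $\ell=\nu-N\ge0$, and let $w$ be a fixed unit vector. For a unit vector $x$, put $\sigma=x^TSx$ and $S'=S-Sxx^TS/\sigma$.

(a) Let $x=w$ and $h=Sw/\sigma-w$. Then $n\sigma\sim\chi^2_\nu$. Given $\sigma$, the vector $h$ is centered normal in $w^\perp$ with covariance $I/(n\sigma)$. Given $Sw$, we have $S'\sim W(N-1,\nu-1)$ on $x^\perp$.

(b) Let $y=S^{-1}w$, $x=y/\|y\|$, and $e=1/w^Ty$. Then $e$ and $x$ are independent, and $ne\sim\chi^2_{\ell+1}$. The vector $x$ is distributed as the direction of $\chi_{\ell+2}\,w+\xi$, where $\xi$ is an independent standard normal vector in $w^\perp$. Given $y$, we have $S'\sim W(N-1,\nu+1)$ on $x^\perp$.

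**Proof.** Part (a) is the quoted fact with $w$ as the second block.

For (b), take $w$ as the first coordinate vector, and let $C=S_{22}$ and $f=C^{-1}S_{21}$. Then $e=S_{11}-f^TCf$ has the stated law and is independent of $(C,f)$. Moreover,

$$y=\frac1e\begin{pmatrix}1\\-f\end{pmatrix},\qquad S=eww^T+UCU^T,\qquad U=\begin{pmatrix}f^T\\ I\end{pmatrix}.$$

Given $C$, the vector $f$ is centered normal with covariance $C^{-1}/n$. The joint density of $(C,f)$ is therefore proportional to

$$(\det C)^{(\ell+1)/2}\exp\{-\tfrac n2\operatorname{tr}(CR^2)\},\qquad R=(I+ff^T)^{1/2}.$$

Thus, given $(e,f)$, we have $RCR\sim W(N-1,\nu+1)$. The columns of $UR^{-1}$ are an orthonormal basis of $x^\perp$, and $S'=S-eww^T=UCU^T$. This proves the last assertion.

Integrating out $C$ shows that $f$ has density proportional to $(1+\|f\|^2)^{-(\nu+1)/2}$ on $R^{N-1}$. This is the law of $\xi/\chi_{\ell+2}$, which gives the law of $x$. □

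In case (b) we write $c=w^Tx$. The description of $x$ gives

$$c^2\sim\text{Beta}\Big(\frac{\ell+2}2,\frac{N-1}2\Big),\qquad E\,xx^T=\frac{I+(\ell+1)ww^T}{\nu+1}. \tag{2.2}$$

Now consider a method partway through its run. Let $X$ be the subspace on which $B$ is known, and let $S=B-BH_XB$. The matrix $S$ vanishes on $X$ and is positive definite on $X^\perp$, and $S^{-1}$ will denote its inverse there. The matrices $H_X$, $BH_X$, and $BH_XB$ are known. For any $v$, the vector $v'=v-BH_Xv$ lies in $X^\perp$, and

$$Bv=BH_XBv+Sv,\qquad B^{-1}v=H_Xv+(I-H_XB)S^{-1}v'.$$

So a request is equivalent to learning $Sw$ or $S^{-1}w$ for a known unit vector $w\in X^\perp$, unless its answer is already known. We replace redundant requests by informative ones, and add requests until there are exactly $p$ products and $q$ solves. This can only enlarge $Y$.

After a request, $X$ becomes $X'=X+[x]$, with $x$ as in Lemma 1. The vector $\tilde x=(I-H_XB)x\in X'$ satisfies $B\tilde x=Sx$ and $\tilde x^TB\tilde x=\sigma$, and it is $B$-orthogonal to $X$. Hence $H_{X'}=H_X+\tilde x\tilde x^T/\sigma$, and $S$ becomes $S'$. By induction, conditionally on any history of $i$ products and $j$ solves,

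$$S\sim W(N,\nu),\qquad N=n-i-j,\quad \nu=n+k-i+j,\quad \ell=k+2j. \tag{2.3}$$

We next compute $F_Y$ one request at a time. Fix $\alpha>0$ and a subspace $Y\supseteq X$. For $r\in X^\perp$ define

$$\Phi_X(r)=\min_{b\in Y\cap X^\perp}\{(r-b)^TH_Y(r-b)+\|b\|^2/\alpha\}.$$

This is a nonnegative quadratic form in $r$. Minimizing in an orthonormal basis of $Y$ gives $\Phi_{\{0\}}(g)=F_Y(\alpha)$, and clearly $\Phi_Y=0$.

**Lemma 2.** Suppose $X'\subseteq Y$. Let $P$ be the orthogonal projector onto $X'^\perp$, and let $\rho=w^Tr$. For a product,

$$\Phi_X(r)=\min_{u\in R}\Big\{\frac{u^2}\sigma+\frac{(\rho-u)^2}\alpha+\Phi_{X'}(r-\rho w-uh)\Big\}. \tag{2.4}$$

For a solve,

$$\Phi_X(r)=\min_{u\in R}\Big\{\frac{u^2}e+\frac{(x^T(r-uw))^2}\alpha+\Phi_{X'}(P(r-uw))\Big\}. \tag{2.5}$$

**Proof.** Write $b=b_0x+b'$ with $b'\in Y\cap X'^\perp$, and put $m=x^Tr-b_0$. Then

$$r-b=mSx/\sigma+(r'-b'),\qquad r'=P(r-mSx/\sigma).$$

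The vector $H_YSx=H_YB\tilde x=\tilde x$ is orthogonal to $r'-b'$. The expression defining $\Phi_X(r)$ therefore equals

$$\frac{m^2}\sigma+\frac{(x^Tr-m)^2}\alpha+(r'-b')^TH_Y(r'-b')+\frac{\|b'\|^2}\alpha .$$

Minimize over $b'$ and $m$. For a product, $Sx/\sigma=w+h$, and we put $m=u$. For a solve, $Sx/\sigma=w/c$ and $\sigma=c^2e$, and we put $m=cu$. □

We can now bound every method in the class.

**Theorem 2.** Let $B\sim W(n,n+k)$, let $g$ be an independent unit vector, let $p+q\le n-3$, and put $\gamma=n/(n-p-1)$. For every $(p,q)$-method and every $\alpha>0$,

$$E\,F_Y(\alpha)\le\gamma^2\Big[\frac1{\sqrt\alpha}\tanh\Big(p\sqrt\alpha+\frac{q(q+k)}{n\sqrt\alpha}\Big)+\frac{3q}{n\alpha}\Big]. \tag{2.6}$$

In particular, for every fixed $\Delta$,

$$E\,pred(d)\le\tfrac12\gamma^2p+\gamma\Delta\sqrt{q(q+k+3)/n}. \tag{2.7}$$

**Proof.** We need the elementary inequality

$$\Big[\eta+\frac1{\eta+\tanh\theta+\epsilon}\Big]^{-1}\le\tanh(\theta+\eta)+\epsilon, \tag{2.8}$$

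valid for $\eta,\theta,\epsilon\ge0$ not all zero. The function $A\mapsto A/(1+\eta A)$ has slope at most one, so it suffices to take $\epsilon=0$. Put $v=\tanh\theta$. The addition formula for $\tanh$ and the bound $\tanh\eta\ge\eta/(1+\eta^2)$ give

$$\tanh(\theta+\eta)\ge\frac{v(1+\eta^2)+\eta}{1+\eta^2+v\eta}\ge\frac{v+\eta}{1+\eta(v+\eta)},$$

which is (2.8).

Let $a=\sqrt\alpha$, $\delta=1/(na)$, and $\eta_j=\max\{k+2j-1,0\}\,\delta$. Define

$$\theta_{ij}=(p-i)a+\sum_{l=j}^{q-1}\eta_l,\qquad \epsilon_j=3(q-j)\delta,$$

$$\gamma_i=\gamma\,\frac{n-i-1}{n-p-1},\qquad V_{ij}=\frac{\gamma_i}a(\tanh\theta_{ij}+\epsilon_j).$$

Note that $1\le\gamma\le\gamma_i\le\gamma^2$. We claim that after $i$ products and $j$ solves, every $r\in X^\perp$ determined by the history satisfies

$$E[\Phi_X(r)\mid\text{history}]\le V_{ij}\|r\|^2. \tag{2.9}$$

This is trivial for $(i,j)=(p,q)$, and we argue by backward induction on $i+j$. Write $r=\rho w+r_0$ with $r_0\perp w$. In (2.4) or (2.5) we choose $u=t\rho$, with $t$ deterministic.

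Suppose the next request is a product. By Lemma 1(a) and (2.3),

$$E\frac1\sigma=\frac n{\nu-2}\le\gamma,\qquad Eh=0,\qquad E\|h\|^2=\frac{N-1}{\nu-2}\le\frac{\gamma_i}{\gamma_{i+1}}.$$

By (2.4) and the induction hypothesis, the left side of (2.9) is at most

$$V_{i+1,j}\|r_0\|^2+\rho^2\{t^2A+(1-t)^2/\alpha\},\qquad A=\frac{\gamma_i}a(a+\tanh\theta_{i+1,j}+\epsilon_j).$$

The minimum over $t$ of the quantity in braces is $(\alpha+1/A)^{-1}$. Since $\gamma_i\ge1$, inequality (2.8) with $\eta=a$ bounds this by $V_{ij}$. Also $V_{i+1,j}\le V_{ij}$, so (2.9) holds.

Suppose instead that the next request is a solve. If $\ell\ge2$, then $E(1/e)=n/(\ell-1)=1/(a\eta_j)$. If $\ell\le1$, then $\eta_j=0$; in this case we take $t=0$ and omit the term containing $1/e$. By (2.2) and $\nu+1\ge n/\gamma$,

$$\frac1\alpha E\,(x^T(r-uw))^2\le\frac{\gamma\delta}a\{(\ell+2)(1-t)^2\rho^2+\|r_0\|^2\}.$$

We also have $\|P(r-uw)\|^2\le(1-t)^2\rho^2+\|r_0\|^2$ and $(\ell+2)\delta\le\eta_j+3\delta$. By (2.5), the left side of (2.9) is at most

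$$\Big(V_{i,j+1}+\frac{\gamma\delta}a\Big)\|r_0\|^2+\rho^2\Big\{\frac{t^2}{a\eta_j}+(1-t)^2A\Big\},\qquad A=\frac{\gamma_i}a(\eta_j+\tanh\theta_{i,j+1}+\epsilon_j).$$

The coefficient of $\|r_0\|^2$ is at most $V_{ij}$. The minimum of the quantity in braces is $(a\eta_j+1/A)^{-1}$, which is at most $V_{ij}$ by (2.8) with $\eta=\eta_j$. This proves (2.9).

Taking $i=j=0$ and $r=g$ gives (2.6), because $\sum_{j<q}\eta_j\le q(q+k)\delta$. For (2.7), use $\tanh\theta\le\theta$ in (2.6) and minimize over $\alpha$ in (2.1). □

## 3. The Extended Krylov Step Computing Function.

Let $K_{p,q}=[B^{-q}g,\dots,B^{p-1}g]$, with $K_{0,0}=\{0\}$. The *extended Krylov step* is the solution of

$$\text{minimize }\{g^Td+\tfrac12d^TBd:\ \|d\|\le\Delta,\ d\in K_{p,q}\}. \tag{3.1}$$

For $p=q=1$ this is the two-dimensional step. We abbreviate $K_{p,q}$ to $K$.

For the analysis we generate $K$ by $p$ products followed by $q$ solves. The first request uses $w=g$. After a product the next vector is $h/\|h\|$, and after a solve it is $Pw/\|Pw\|$. Both are defined almost surely.

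After $i$ products and $j$ solves we then have $X=K_{i,j}$ and $w\in K_{i+1,j}\cap X^\perp$. Indeed, a product gives $X'=K_{i+1,j}$ and $h=PB\tilde x/\sigma\in K_{i+2,j}$. A solve gives $X'\subseteq K_{i,j+1}$, with equality by dimension, and $Pw\in K_{i+1,j+1}$.

Let $\phi=\Phi_X(w)$, and let $\phi'$ be the same quantity after the request. With $r=w$, (2.4) and (2.5) become, respectively,

$$\phi=\Big[\alpha+\frac1{1/\sigma+\|h\|^2\phi'}\Big]^{-1},\qquad \phi=\Big[e+\frac1{c^2/\alpha+(1-c^2)\phi'}\Big]^{-1}. \tag{3.2}$$

By Lemma 1 and (2.3), the conditional law of the coefficients depends only on $(i,j)$. The coefficients belonging to different requests are therefore independent. For $q=0$ this representation is a form of the bidiagonal model of Silverstein [1985] and Dumitriu and Edelman [2002].

In the variable $a\phi$, where $a=\sqrt\alpha$, the maps (3.2) are linear fractional transformations with matrices

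$$\begin{pmatrix}1&0\\a&1\end{pmatrix}\begin{pmatrix}\|h\|^2&a/\sigma\\0&1\end{pmatrix},\qquad \begin{pmatrix}1&0\\e/a&1\end{pmatrix}\begin{pmatrix}1-c^2&c^2/a\\0&1\end{pmatrix}. \tag{3.3}$$

Let $M=T_1\cdots T_{p+q}$ be the product of these matrices in the order of the requests. It has nonnegative entries and positive determinant. The terminal value of $\phi'$ is zero if $Y=K$ and nonnegative if $Y=R^n$. Hence, for $p+q\ge1$,

$$aF_K(\alpha)=\frac{M_{12}}{M_{22}}\le aF(\alpha)\le\frac{M_{11}}{M_{21}},\qquad \frac{F_K(\alpha)}{F(\alpha)}\ge1-\frac{\det M}{M_{11}M_{22}}. \tag{3.4}$$

**Lemma 3.** Let $p,q,k,\alpha$ depend on $n$, and put $\delta=1/(na)$. Suppose that $\alpha\to0$, $(k+1)\delta\to0$, and $pa+q(q+k)\delta\to\theta<\infty$. Then, in probability,

$$M\to\begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix},\qquad aF_K(\alpha)\to\tanh\theta .$$

**Proof.** The hypotheses imply that $p(k+1)/n$, $(q+k)/n$, and $q\delta$ tend to zero. Let $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Give each product the weight $\omega=a$, and give the solve with index $j=0,\dots,q-1$ the weight $\omega=(k+2j+1)\delta$. The sum of the weights tends to $\theta$, and the largest weight tends to zero. The estimates that follow are uniform over the requests.

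For a product, $E\|h\|^2=1+O((k+1)/n)$ and $E(1/\sigma)=1+o(1)$, and both variables have variance $O(1/n)$. So the corresponding factor $T$ satisfies

$$ET-\exp(\omega\Sigma)=O((k+1)/n)+o(\omega),\qquad E\|T-ET\|^2=O(1/n).$$

For a solve, $e/a$ and $c^2/a$ are independent. Their means are $\omega$ and $(\omega+\delta)(1+o(1))$, and their second moments are $O(\omega^2)$. So

$$ET-\exp(\omega\Sigma)=O(\delta)+o(\omega),\qquad E\|T-ET\|^2=O(\omega^2).$$

Summing over the requests, and using the Frobenius norm,

$$\sum_l\|ET_l-\exp(\omega_l\Sigma)\|\to0,\qquad v_n:=\sum_lE\|T_l-ET_l\|^2\to0 .$$

By the first relation, all products of consecutive matrices $ET_l$ are bounded, and $EM\to\exp(\theta\Sigma)$. For the partial products $M^{(m)}=T_1\cdots T_m$, with $M^{(0)}=I$, we have

$$M^{(m)}-EM^{(m)}=\sum_{l\le m}M^{(l-1)}(T_l-ET_l)\,ET_{l+1}\cdots ET_m .$$

By independence, the terms are orthogonal in mean square. Hence $D=\max_mE\|M^{(m)}-EM^{(m)}\|^2$ satisfies $D\le O(v_n)(1+D)$, and so $D\to0$. The limit of $aF_K$ follows from (3.4). □

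Apply Lemma 3 with $q=0$ and $p=\lfloor\theta/a\rfloor$. By (3.4), $aF(\alpha)$ lies between $\tanh\theta-o_P(1)$ and $\coth\theta+o_P(1)$. Since $\theta$ is arbitrary,

$$\sqrt\alpha\,F(\alpha)=1+o_P(1)\qquad\text{if }\alpha\to0\text{ and }\frac{k+1}{n\sqrt\alpha}\to0. \tag{3.5}$$

Now suppose that $\Delta\to\infty$ and $(k+1)\Delta^{2/3}/n\to0$, and put $\alpha=z\Delta^{-4/3}$. The functions $\Delta^{-2/3}(F(\alpha)+\alpha\Delta^2)$ are convex in $z$ and converge pointwise in probability to $z^{-1/2}+z$. The limit has a unique minimizer in $(0,\infty)$, so the infima converge as well. By (2.1),

$$pred_*(\Delta)=(1+o_P(1))\,\tfrac34(2\Delta^2)^{1/3}. \tag{3.6}$$

## 4. Results on Random Problems.

Our main result is that the bound of Section 2 and the step of Section 3 match.

**Theorem 3.** Let $B\sim W(n,n+k)$, where $k\ge0$ may depend on $n$, and let $g$ be an independent unit vector. Suppose that $p,q\to\infty$ and $pq(q+k)/n\to\zeta\in(0,\infty)$. Put $\tau=(\tanh2\sqrt\zeta)^{2/3}$.

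(a) At the radius given by $\Delta^2=\frac12(\tau/\zeta)^{3/2}p^3$, every sequence of $(p,q)$-methods satisfies

$$\limsup_{n\to\infty}E\,\frac{pred(d)}{pred_*(\Delta)}\le\tau .$$

(b) The extended Krylov step satisfies

$$\inf_{\Delta>0}\frac{pred_K(\Delta)}{pred_*(\Delta)}\to\tau\quad\text{in probability.}$$

**Proof.** Take $\sqrt\alpha=z/p$ with $z>0$ fixed, so that $\delta=p/(nz)$. Since $q\to\infty$, we have $p(q+k)/n\to0$. Thus $\gamma\to1$, $q\delta\to0$, and $(k+1)\delta\to0$. Lemma 3 applies with

$$\theta=z+\zeta/z\ge2\sqrt\zeta, \tag{4.1}$$

and equality holds at $z=\sqrt\zeta$.

For (a), let $\alpha_0=\zeta/p^2$ and $m=\tau^{3/2}\alpha_0^{-1/2}$. The given radius satisfies $\alpha_0\Delta^2=m/2$, and Theorem 2 gives $EF_Y(\alpha_0)\le(1+o(1))m$. By (2.1) and (3.6),

$$E\,pred_Y\le(1+o(1))\tfrac34m,\qquad pred_*=(1+o_P(1))\tfrac34m/\tau .$$

Since $pred(d)\le pred_Y$ and $0\le pred_Y/pred_*\le1$, this proves (a).

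Lemma 3 gives $F_K(\alpha_0)=(1+o_P(1))m$. The same calculation then shows that the infimum in (b) is at most $\tau+o_P(1)$.

For the reverse inequality, fix $\epsilon>0$, and choose $L>\sqrt\zeta$ with $\tanh^2L>\tau$. We show that, with probability tending to one,

$$F_K(\alpha)+\alpha\Delta^2\ge2(1-\epsilon)\tau\,pred_*(\Delta)\quad\text{for all }\alpha,\Delta>0. \tag{4.2}$$

We consider three ranges of $z=p\sqrt\alpha$.

*The range $z\ge L$.* Apply (3.4) to the subspace $K_{p,0}\subseteq K$. For this subspace, $\det M$ does not depend on $\alpha$, and the entries of $M$ are polynomials in $a$ with nonnegative coefficients. The lower bound $1-\det M/(M_{11}M_{22})$ is therefore nondecreasing in $z$. At $z=L$ it tends to $\tanh^2L$, by Lemma 3. So with probability tending to one, $F_K\ge\tau F$ throughout this range, and (4.2) follows there from (2.1).

*The range $z\le\zeta/L$.* Apply (3.4) to $K_{0,q}\subseteq K$. Again $\det M$ does not depend on $\alpha$, but the entries of $M$ are now polynomials in $1/a$ with nonnegative coefficients. The lower bound is nonincreasing in $z$. At $z=\zeta/L$ we have $q(q+k)\delta\to L$, so the bound tends to $\tanh^2L$. We conclude as before.

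*The range $\zeta/L\le z\le L$.* The functions $F_K/p$ and $F/p$ are monotone in $z$ and have continuous limits. The convergence in Lemma 3 and in (3.5) is therefore uniform for $z$ in compact subsets of $(0,\infty)$. Put $\alpha'=\alpha/\tau$. By (4.1), uniformly in this range and in $\Delta$,

$$\begin{aligned}F_K(\alpha)+\alpha\Delta^2&\ge(1-o_P(1))\,(\tau^{3/2}\alpha^{-1/2}+\alpha\Delta^2)\\&=(1-o_P(1))\,\tau\,(\alpha'^{-1/2}+\alpha'\Delta^2)\\&\ge(1-o_P(1))\,\tau\,(F(\alpha')+\alpha'\Delta^2).\end{aligned}$$

By (2.1), the last factor is at least $2\,pred_*(\Delta)$.

This proves (4.2). Taking the infimum over $\alpha$ gives (b). □

For $\zeta=0.01$, $0.1$, and $1$, the fraction $\tau$ is about $0.34$, $0.68$, and $0.98$. Because $p\to\infty$, part (a) also holds for algorithms that may return any feasible vector.

A method that makes $t$ requests in total is a $(t,t)$-method, however it divides them between products and solves. For $k=0$, Theorem 3 thus shows that order $n^{1/3}$ requests are necessary and sufficient to obtain a fixed expected fraction in $(0,1)$ at every radius.

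When $p$ and $q$ are fixed, as they are for the two-dimensional step, the limit is random.

**Theorem 4.** Fix $p\ge0$, $q\ge1$, $k\ge0$, and $\beta>0$. Let $B\sim W(n,n+k)$, let $g$ be an independent unit vector, and let $\Delta=\beta\sqrt n$. Let $Z$ be chi-squared with $q(q+k+1)$ degrees of freedom, and put

$$\Lambda=\frac{2p+4\beta\sqrt Z}{3(2\beta^2)^{1/3}} .$$

Then $n^{1/3}pred_K/pred_*$ converges in distribution to $\Lambda$. For every sequence of $(p,q)$-methods and every $t$,

$$\limsup_{n\to\infty}\Pr\{n^{1/3}pred(d)/pred_*\ge t\}\le\Pr\{\Lambda\ge t\}.$$

**Proof.** By (3.6), $pred_*=(1+o_P(1))\frac34(2\beta^2n)^{1/3}$. It therefore suffices to compare the reductions with $p/2+\beta\sqrt Z$.

For the extended Krylov step, put $\alpha=z/n$ in (3.2). A product gives $\phi=1+\phi'+o_P(1)$. A solve gives $\phi=nc^2/z+\phi'+o_P(1)$, since $e=O_P(1/n)$. By (2.2), the independent variables $nc_j^2$ converge in law to $\chi^2_{k+2j+2}$, for $j=0,\dots,q-1$. Their sum $Z_n$ thus converges in law to $Z$. For each $z>0$,

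$$F_K(\alpha)+\alpha\Delta^2=p+Z_n/z+\beta^2z+o_P(1).$$

Convexity in $z$ and tightness of $Z_n$ in $(0,\infty)$ give $pred_K=p/2+\beta\sqrt{Z_n}+o_P(1)$.

For a general method, start from $r=g$, and choose $u=\rho$ in (2.4) and $u=0$ in (2.5). At a product, $\sigma=1+o_P(1)$, and by Lemma 1(a) the norm of $r$ changes by a factor $1+o_P(1)$. At a solve, the norm of $r$ does not increase. These choices do not depend on $\alpha$. So, simultaneously for all $\alpha$,

$$F_Y(\alpha)\le(1+o_P(1))\Big(p+\frac1\alpha\sum_{j<q}(x_j^T\hat r_j)^2\Big).$$

Here $\hat r_j\in X^\perp$ is a unit vector along the current $r$, determined before solve $j$. By (2.1),

$$pred_Y\le(1+o_P(1))\Big(\frac p2+\beta\Big(n\sum_{j<q}(x_j^T\hat r_j)^2\Big)^{1/2}\Big). \tag{4.3}$$

Multiply $x_j$ by an auxiliary variable $R_j\sim\chi_{\nu+1}$, drawn independently given the history. Then $R_j^2/n=1+o_P(1)$. Let $\psi$ be the angle between $\hat r_j$ and $w$. By Lemma 1(b), $R_jx_j^T\hat r_j$ has the conditional law of $\chi_{\ell+2}\cos\psi+\xi_1\sin\psi$, where $\xi_1$ is an independent standard normal variable. This is also the law of

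$$(G\cos\psi+G'\sin\psi)^TG/\|G\|,$$

where $G$ and $G'$ are independent standard normal vectors in $R^{\ell+2}$. Its square is at most $\|G\cos\psi+G'\sin\psi\|^2\sim\chi^2_{k+2j+2}$.

Conditioning successively on the solves shows that $\sum_jR_j^2(x_j^T\hat r_j)^2$ is stochastically dominated by $Z$. With (4.3), this completes the proof. □

For example, take $p=q=1$, $k=0$, and $\Delta^2=n/2$. Then $n^{1/3}$ times the fraction attained by the two-dimensional step converges in law to $(2+2\sqrt2\,\chi_2)/3$, a variable with mean about $1.85$. No $(1,1)$-method does better in the limit.

We close with two steps that are not $(p,q)$-methods. The first is the variant that Byrd, Schnabel, and Shultz [1986] use when $B$ is nearly singular. Its fraction also tends to zero.

**Example 2 (the shift for nearly semi-definite problems)**

Let $k=0$ and $\Delta=\sqrt n$. The step minimizes over $[g,(B+\alpha I)^{-1}g]$, where $\alpha=pred_{[g]}/(c_2\Delta^2)$ and $c_2>0$ is a constant. Since $g^TBg\to1$, we have $n\alpha\to1/(2c_2)$ in probability. By monotonicity, (3.5) applies at this random shift. Convexity of $F$ gives

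$$\|(B+\alpha I)^{-1}g\|^2=-F'(\alpha)\ge\frac{F(\alpha)-F(4\alpha)}{3\alpha}=(\tfrac16+o_P(1))\,\alpha^{-3/2}.$$

The unit vector $u$ along $(B+\alpha I)^{-1}g$ therefore has $g^Tu=O_P(n^{-1/4})$ and $\|Bu\|=O_P(n^{-3/4})$. With probability tending to one, every feasible $d=\xi_1g+\xi_2u$ has $|\xi_2|\le2\sqrt n$. Hence

$$pred(d)\le(1+o_P(1))|\xi_1|-\tfrac12\xi_1^2\,g^TBg+O_P(n^{1/4})\le O_P(n^{1/4}).$$

By (3.6), the fraction attained is $O_P(n^{-1/12})$.

The second example shows that the restriction to complete solves matters. A method that can intervene between the two triangular solves may do much better.

**Example 3 (a truncated back substitution)**

Let $k=0$ and $\Delta=\sqrt n$, and let $g$ be uniform on the unit sphere. Put $m=(2\Delta)^{2/3}$ and $t=\lfloor n/m\rfloor$. Given the Cholesky factorization $B=LL^T$, compute $L^{-1}g$, set its last $t$ entries to zero, and apply $L^{-T}$.

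The result is $y=(B_1^{-1}g_1,0)$, where $B_1\sim W(n-t,n)$ is the leading block of $B$ and $g_1$ is the corresponding part of $g$. We have $\|g_1\|=1+o_P(1)$. Lemma 1(b), with $\ell=t$, shows that $e$ and $c^2$ both equal $(1+o_P(1))/m$. Thus

$$g^Ty=y^TBy=\frac{\|g_1\|^2}e=(1+o_P(1))\,m,\qquad \|y\|=\frac{\|g_1\|}{ec}=(2+o_P(1))\,\Delta .$$

The step $-\Delta y/\|y\|$ reduces the model by $(\frac38+o_P(1))m$. By (3.6), its fraction tends in probability to $2^{-2/3}\approx0.63$. This step costs no more than the Newton direction.

## 5. Conclusions.

The good performance of two-dimensional subspace minimization on random problems cannot be turned into an average-case guarantee that is uniform in the dimension. On the original positive definite test distribution, the step is asymptotically no better than the best gradient step. On square Wishart problems at radii of order $\sqrt n$, its fraction is of order $n^{-1/3}$. The choice of plane is not at fault there, since no other $(1,1)$-method is asymptotically better.

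For larger budgets, Theorem 3 gives the exact return on further work, and shows that adaptivity and randomization do not improve on extended Krylov minimization at the least favorable radius. These bounds concern a single subproblem, and do not address the number of iterations taken by a minimization algorithm.

Within the Wishart model, a method can beat the bounds only by using other information about $B$. A factorization with a well-chosen shift is one source, and Example 3 shows that the leading blocks of the unshifted factor are another. We have not determined the best fraction attainable with unrestricted use of that factor and $O(n^2)$ additional operations.

## References.

H. Al Daas and N. I. M. Gould [2025], "Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems", arXiv:2511.11135.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth [2020], "The gradient complexity of linear regression", *Conference on Learning Theory*; arXiv:1911.02212.

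R. H. Byrd, R. B. Schnabel, and G. A. Shultz [1986], "Approximate solution of the trust region problem by minimization over two-dimensional subspaces", Report CU-CS-346-86, University of Colorado at Boulder; also *Mathematical Programming* 40 (1988), pp. 247-263.

Y. Carmon and J. C. Duchi [2018], "Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems", arXiv:1806.09222.

P. Deift and T. Trogdon [2021], "The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic", *Quarterly of Applied Mathematics* 79, pp. 125-161.

J. E. Dennis Jr. and H. H. W. Mei [1979], "Two new unconstrained optimization algorithms which use function and gradient values", *Journal of Optimization Theory and Applications* 28, pp. 453-482.

M. Dereziński, E. N. Epperly, and R. A. Meyer [2026], "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842.

V. Druskin and L. Knizhnerman [1998], "Extended Krylov subspaces: approximation of the matrix square root and related functions", *SIAM Journal on Matrix Analysis and Applications* 19, pp. 755-771.

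I. Dumitriu and A. Edelman [2002], "Matrix models for beta ensembles", *Journal of Mathematical Physics* 43, pp. 5830-5847.

A. Edelman [1988], "Eigenvalues and condition numbers of random matrices", *SIAM Journal on Matrix Analysis and Applications* 9, pp. 543-560.

L. Knizhnerman and V. Simoncini [2010], "A new investigation of the extended Krylov subspace method for matrix function evaluations", *Numerical Linear Algebra with Applications* 17, pp. 615-638.

J. J. Moré and D. C. Sorensen [1983], "Computing a trust region step", *SIAM Journal on Scientific and Statistical Computing* 4, pp. 553-572.

R. J. Muirhead [1982], *Aspects of Multivariate Statistical Theory*, Wiley, New York.

M. J. D. Powell [1970], "A new algorithm for unconstrained optimization", in *Nonlinear Programming*, J. B. Rosen, O. L. Mangasarian, and K. Ritter, eds., Academic Press, New York, pp. 31-65.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd [1985], "A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties", *SIAM Journal on Numerical Analysis* 22, pp. 47-67.

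J. W. Silverstein [1985], "The smallest eigenvalue of a large dimensional Wishart matrix", *Annals of Probability* 13, pp. 1364-1368.
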